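# TESTING THE CONVEX ORDERING OF TWO UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For distribution functions $F$ and $G$ with densities $f$ and $g$ positive on intervals, the generalized failure rate function $\gamma=f/gG^{-1}F$ is nondecreasing exactly when $F$ precedes $G$ in van Zwet's convex ordering. We construct a test of this ordering from two samples of size $n$, with both distributions unknown. It has level $\alpha$ in finite samples for all continuous $F$ and $G$.

Suppose that $G$ satisfies a Csörgő–Révész condition, as every log-concave law does. Let $\Delta$ be the Hellinger distance from $F$ to the set of distributions preceding $G$. If $\gamma$ has $k$ monotone pieces, the test rejects with probability $1-O(n^{-2})$ once $\Delta^2\ge Ck\log n/n$. The function $\gamma$ need not be smooth or bounded, and $k$ need not be known. For every such $G$, fixed $\kappa>0$ and $2\le k\le n^{1-\kappa}$, this rate is minimax, logarithm included, even among tests that know $G$. With no condition on $G$ there is no uniform rate.

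For ordered pairs the same statistic gives a simultaneous confidence band for $\gamma$. Under the condition on $G$, with high probability and outside tails of probability $O(\log n/n)$, the band contains only values attained by distributions that precede $G$ and lie within squared Hellinger distance $O(\log n/n)$ of $F$.

*AMS subject classifications.* Primary 62G10; Secondary 62G15, 62N05, 62C20.

*Key words and phrases:* Generalized failure rate function; convex transform order; two-sample problem; rank test; minimax separation rate; confidence band.

## 1. Introduction.

Let $F$ and $G$ have densities $f$ and $g$, each positive on an interval. The derivative of $T=G^{-1}F$ is the *generalized failure rate function* (GFRF)

$$\gamma(x)=f(x)/gG^{-1}F(x).$$

For exponential $G$ it is the ordinary failure rate. An increasing $\gamma$ means that $F$ ages faster than $G$, or is less skewed to the right. This is the convex ordering of van Zwet (1964). For arbitrary continuous $F$ and $G$, we write $F\le_c G$ if $F=G\circ S$ for some nondecreasing convex $S:\mathbb R\to(-\infty,\infty]$. In that case $S$ transforms a sample from $F$ into a sample from $G$.

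The ordering compares two populations, but its statistical theory has mostly treated one of them as known. For specified $G$, estimators of $\gamma$ were studied by Barlow and van Zwet (1970) and Cheng (1979), and tests by Barlow and Doksum (1972) and Lando, Arab and Oliveira (2021). For exponential $G$ see also Hall and Van Keilegom (2005), Dümbgen and Walther (2008), and Groeneboom and Jongbloed (2011). Wu and Westling (2022) treat two unknown distributions under a monotone hazard ratio. That ordering, unlike van Zwet's, is preserved when both samples undergo the same increasing transformation.

Here we observe independent samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_n$ from $G$, with $n\ge3$, and neither distribution is known. We ask how small a departure from $F\le_cG$ can be detected by a test that is valid for all continuous distributions. The departure is measured by

$$\Delta(F,G)=\inf\{H(F,\tilde F):\tilde F\le_cG\},\qquad H^2(F,\tilde F)=\int\big(\sqrt{dF}-\sqrt{d\tilde F}\,\big)^2 .$$

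This quantity limits every test. The total variation distance between $n$-fold products is at most $\sqrt n\,H$. Hence a level $\alpha$ test, even one that knows $G$ and is designed for the single alternative $F$, has

$$\text{power}\ \le\ \alpha+\sqrt n\,\Delta(F,G).\tag{1}$$

Our test is defined as follows. Call $\Gamma\subset[0,1]^2$ a *relation* if it contains $(0,0)$ and $(1,1)$ and both of its projections equal $[0,1]$. For a closed interval $I$, let $\omega_\Gamma(I)$ be the oscillation of $v-u$ on $\{(u,v)\in\Gamma:u\in I\}$. Let $\ell$ be the power of two in $[\log n/n,\,2\log n/n)$. A *dyadic partition* is a covering of $[0,1]$ by closed dyadic intervals, called cells, with disjoint interiors and lengths at least $\ell$. Put

$$D(\Gamma)=\max_P\ \frac{n}{\#P+\log n}\sum_{I\in P}\frac{\omega_\Gamma(I)^2}{|I|},\tag{2}$$

the maximum being over dyadic partitions.

Let $\mathcal S$ be the class of real-valued nondecreasing convex functions on $\mathbb R$. For $S\in\mathcal S$ put $r_i=\#\{j:Y_j<S(X_{(i)})\}$. Let $\Gamma_S$ be the staircase from $(0,0)$ to $(1,1)$, vertical segments included, that has height $r_i/n$ over $[(i-1)/n,i/n]$. Let $q_n$ be the $1-\alpha$ quantile of $D$ for a staircase chosen uniformly among the $\binom{2n}{n}$ possibilities. Define

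$$\mathcal S_n=\{S\in\mathcal S:D(\Gamma_S)\le q_n\}.$$

*The test rejects $F\le_cG$ if $\mathcal S_n$ is empty.*

The test has level $\alpha$ for all continuous $F$ and $G$ (Theorem 1). Now suppose that $G$ satisfies condition (A1) of Section 3 and that $\gamma$ has $k$ monotone pieces. The case $k=2$ covers the bathtub and hump shapes. Then $\Delta^2\ge Ck\log n/n$ suffices for rejection. So for bounded $k$ the test comes within a logarithmic factor of (1) at each such alternative. This is a case of Theorem 2, which applies to every continuous $F$. The rate $k\log n/n$ is exact for $2\le k\le n^{1-\kappa}$, even when $G$ is known (Theorem 3), and some condition on $G$ is necessary (Theorem 4). Theorem 5 is the corresponding result for confidence bands.

Inverting a rank test over candidate transformations is the idea of Doksum and Sievers (1976). Their Kolmogorov–Smirnov band also yields a valid test of convexity. It does not react to a violation confined to a set of probability o($n^{-1/2}$), so in the worst case it needs $\Delta$ of order $n^{-1/4}$. The closest power result we know is that of Daskalakis, Diakonikolas and Servedio (2014). They test monotonicity of a discrete $k$-modal distribution at total variation distance $\epsilon$ with $O(k/\epsilon^2)$ observations, which corresponds to a known uniform $G$. The statistic (2) combines local Kuiper distances, in the spirit of Davies and Kovac (2004), with the dyadic partitions of Donoho (1997).

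The main difficulty is that an accepted $S$ is close to $T$ only in a weak sense, and $G\circ S$ may be far from $F$ in Hellinger distance. Nor can $\gamma$ simply be repaired locally, since a change in $\gamma$ displaces $T$ throughout a tail. We construct a different convex function, the greatest convex minorant of a suitable envelope of $S$, and show that it is close in Hellinger distance.

Validity and the properties of $D$ are treated in Section 2, and power in Section 3. Section 4 contains the lower bounds and Section 5 the confidence band. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and on the constant $K$ in (A1). We write $\langle u\rangle=\min(u,1-u)$ and $\nu_i=2^i\ell$ for $i\ge0$.

## 2. On distribution-free validity.

In this section $F$ and $G$ are arbitrary continuous distribution functions.

**THEOREM 1.** *Let $F=G\circ S_0$, with $S_0$ nondecreasing and convex. With probability at least $1-\alpha$ the test accepts and, for every $x$ with $F(x)<1$, some member of $\mathcal S_n$ agrees with $S_0$ near $x$.*

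PROOF. The variables $S_0(X_i)$ and $Y_j$ are independent with law $G$. Their staircase is therefore uniformly distributed, and $D(\Gamma_{S_0})\le q_n$ with probability at least $1-\alpha$. The function $S_0$ is finite on the open half-line (or line) $\{F<1\}$, which almost surely contains $X_{(n)}$. Choose a point of this set beyond $\max(x,X_{(n)})$, and continue $S_0$ from there along a tangent. This gives a member of $\mathcal S$ with the same staircase. $\square$

To study power we transfer the bound on $D(\Gamma_S)$ from the samples to the populations.

**LEMMA 1.** *Let $\Lambda$ be the graph, with jumps filled in, of the empirical distribution function of $n$ independent uniform variables. Then $P\{D(\Lambda)>C\}\le Cn^{-2}$.*

PROOF. First replace the sample by a Poisson process $N$ of intensity $n$. Let $\omega(I)$ be the oscillation of $N[0,u]/n-u$ on $I$, and put $Z_I=n\omega(I)^2/|I|$. The maximal form of Bernstein's inequality gives

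$$P(Z_I>t)\le2\exp\{-c\min(t,\sqrt{n|I|t}\,)\}.$$

There are at most $2n$ possible cells, and each has $n|I|\ge\log n$. So for large $C_1$, all cells satisfy $Z_I\le C_1n|I|$, except with probability $n^{-3}$.

The variables $Z_I'=\min(Z_I,C_1n|I|)$ satisfy $Ee^{cZ'_I}\le2$ for small $c$, and they are independent over the cells of a partition. There are at most $4^p$ dyadic partitions with $p$ cells. Hence the probability that $\sum_{I\in P} Z_I'>C(\#P+\log n)$ for some $P$ is at most

$$\sum_{p\ge1}8^pe^{-cC(p+\log n)}\le n^{-3}$$

for large $C$. Conditioning on $N[0,1]=n$ multiplies these probabilities by at most $3\sqrt n$. $\square$

We record some elementary facts. The function $\omega_\Gamma$ is subadditive over closed intervals with a common point. By the Cauchy–Schwarz inequality, refining a partition therefore does not decrease $\sum\omega_\Gamma(I)^2/|I|$.

A dyadic partition $P$ is determined by the dyadic intervals that have been split. Splitting also the neighbors, of equal length, of each such interval gives its *balanced refinement*. This has at most $3\#P$ cells and the same minimal length. In it, the parent of any neighbor of a split interval is split. Consequently the lengths of adjacent cells differ by a factor of at most 2.

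For a finite set $Z\subset[0,1]$, split every dyadic interval that is longer than $\ell$ and meets $Z$. Let $P(Z)$ be the balanced refinement of the result. It has at most $C\#Z$ cells of each length. A cell $I$ with $|I|>\ell$ is at distance at least $|I|$ from $Z$.

Inverses and compositions of relations have their usual meaning, and are again relations.

**LEMMA 2.** *Suppose $D(\Gamma)\le q$ and $D(\Gamma')\le q$. With $C$ depending only on $q$:*

(a) *$\omega_\Gamma(I)\le C\{\ell\max(|I|,\ell)\}^{1/2}$ for every interval $I$;*

(b) *$\sum_{i\ge0}\omega_\Gamma([u_0-\nu_i,u_0+\nu_i])^2/\nu_i\le C\ell$ for every $u_0\in[0,1]$;*

(c) *$D(\Gamma^{-1})\le C$ and $D(\Gamma'\circ\Gamma)\le C$.*

PROOF. (a) Each possible cell belongs to a dyadic partition with at most $C\log n$ cells. Any interval $I\subset[0,1]$ is covered by at most two adjacent cells of length at most $2\max(|I|,\ell)$.

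(b) Let $e_j$ be the sum of $\omega_\Gamma(I)/\sqrt{|I|}$ over the cells of $P(\{u_0\})$ of length $\nu_j$. Then $\sum e_j^2\le C\ell$. Only cells of length at most $\nu_i$ meet $[u_0-\nu_i,u_0+\nu_i]$, so

$$\omega_\Gamma([u_0-\nu_i,u_0+\nu_i])/\sqrt{\nu_i}\le\sum_{j\le i}2^{-(i-j)/2}e_j .$$

Young's convolution inequality gives (b).

(c) We first show that any partition $Q$ into intervals of length at least $2\ell$, with adjacent lengths in ratio at most 4, satisfies

$$\sum_{I\in Q}\omega_\Gamma(I)^2/|I|\le C(\#Q+\log n)/n.\tag{3}$$

Let $P$ consist of the maximal dyadic intervals that contain no member of $Q$. It is a dyadic partition. A cell of $P$ overlaps at most two members of $Q$, and its parent contains one of these or a neighbor of one. Thus overlapping members of $P$ and $Q$ have comparable lengths. It follows that each member of $Q$ is covered by boundedly many cells of comparable length, and that $\#P\le C\#Q$. Subadditivity gives (3). The same holds for $\Gamma'$.

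By (a), any two points of $\Gamma$ satisfy $|u-u'|\le2|v-v'|+C\ell$. Hence (a) holds for $\Gamma^{-1}$ too. Choose a power of two $C_1\ge4$ such that $\omega_\Gamma(I)$ and $\omega_{\Gamma^{-1}}(I)$ are at most $|I|/4$ whenever $|I|\ge C_1\ell$. If $C_1\ell>1$, then $n$ is bounded and (c) is trivial.

Otherwise, merging cells shorter than $C_1\ell$ into their ancestors of that length reduces the sum in (2) by a factor of at most $C_1^2$. So it suffices to bound that sum for balanced partitions with cells $I_j=[u_{j-1},u_j]$ of length at least $C_1\ell$.

Choose $v_j$ with $(u_j,v_j)\in\Gamma$, the first being 0 and the last 1. The length of $[v_{j-1},v_j]$ lies between $\frac34|I_j|$ and $\frac54|I_j|$, so (3) applies to these intervals. Let $\tilde I_j$ be the union of $[v_{j-1},v_j]$ and its neighbors. If $(u,v)\in\Gamma$ and $u\in I_j$, then $v\in\tilde I_j$. Therefore

$$\omega_{\Gamma'\circ\Gamma}(I_j)\le\omega_\Gamma(I_j)+\omega_{\Gamma'}(\tilde I_j),$$

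and (3) bounds $D(\Gamma'\circ\Gamma)$. The same construction with $\Gamma^{-1}$ in place of $\Gamma$ gives intervals with $\omega_{\Gamma^{-1}}(I_j)\le\omega_\Gamma(\tilde I_j)$. This bounds $D(\Gamma^{-1})$. $\square$

For $S\in\mathcal S$, let $\Pi_S$ be the curve $\{(F(x),G(S(x))):x\in\mathbb R\}$, joined to $(0,0)$ and $(1,1)$ by closed vertical segments.

**LEMMA 3.** *With probability at least $1-Cn^{-2}$, every $S\in\mathcal S_n$ satisfies $D(\Pi_S)\le C$.*

PROOF. Let $\Lambda_X$ and $\Lambda_Y$ be the graphs of Lemma 1 for the variables $F(X_i)$ and $G(Y_j)$. The staircase of these two uniform samples is uniformly distributed, and it is contained in $\Lambda_Y\circ\Lambda_X^{-1}$. Lemmas 1 and 2(c) therefore give $q_n\le C$.

Next, let $i$ be the number of $X$'s not exceeding $x$, and $r$ the number of $Y$'s below $S(x)$. Then

$$(F(x),i/n)\in\Lambda_X,\qquad(i/n,r/n)\in\Gamma_S,\qquad(G(S(x)),r/n)\in\Lambda_Y .$$

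The two end segments are covered in the same way, with $i=0$ and $i=n$. Hence $\Pi_S\subset\Lambda_Y^{-1}\circ\Gamma_S\circ\Lambda_X$. Since $D$ is monotone under inclusion, Lemmas 1 and 2(c) complete the proof. $\square$

REMARK. The quantile $q_n$ depends only on $n$ and $\alpha$. Whether a given staircase arises from some $S\in\mathcal S$ is a linear feasibility problem in the values $S(X_{(i)})$. The test is thus a finite computation. We do not study fast algorithms here.

## 3. On the power of the test.

We use the following conditions.

(A1) $G$ has a density $g$ that is positive on $\{0<G<1\}$. The function $\chi=gG^{-1}$ is locally Lipschitz on $(0,1)$, and $\langle u\rangle|\chi'(u)|\le K\chi(u)$ almost everywhere.

(A2) $F$ has a density that is positive on $\{0<F<1\}$. At most $k-1$ *turning points* divide this set into open intervals, on each of which $\gamma$ is monotone.

Condition (A1) is the main condition of Csörgő and Révész (1978). It holds with $K=1$ for every log-concave density, because $\chi$ is then concave. Each gamma, Weibull, lognormal, Pareto or Student distribution satisfies it with some $K$. We write $\mathcal A_k(G)$ for the class of $F$ satisfying (A2).

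Let $u=G(y)\in(0,1)$ and $\sigma=\langle u\rangle/\chi(u)$. Suppose that $|G(y')-u|\le\langle u\rangle/2$, or that $|y'-y|\le c\sigma$. Integrating (A1), and using $(G^{-1})'=1/\chi$, gives

$$\frac{|y'-y|}{\sigma}\asymp\frac{|G(y')-u|}{\langle u\rangle},\qquad\Big|\log\frac{g(y')}{g(y)}\Big|\le C\frac{|y'-y|}{\sigma}.\tag{4}$$

The next three lemmas are deterministic. Assume (A1). Fix a continuous $F$, a function $S\in\mathcal S$ with $D(\Pi_S)\le C$, and an approximation $F_1\in\mathcal A_k(G)$. In these lemmas $T$ and $\gamma$ refer to $F_1$. Put

$$T=G^{-1}F_1,\quad\gamma=T',\quad w=g(T),\quad F_2=G\circ S,\quad s=S',\quad B=H^2(F,F_1)+k\ell .$$

Thus $w\gamma$ is the density of $F_1$.

Let $\mu$ be the smallest power of two that is at least $C_0B$, where the large constant $C_0$ is fixed below. Assume $\mu\le1/16$, and put

$$J=[x_-,x_+]=[F^{-1}(\mu),F^{-1}(1-\mu)],\qquad J'=[F^{-1}(2\mu),F^{-1}(1-2\mu)].$$

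The points $F^{-1}(\nu_i)$ and $F^{-1}(1-\nu_i)$, for $\mu\le\nu_i\le\frac12$, divide $J$ into intervals that we call *levels*. Write $\|p\|^2=\int_Jwp^2\,dx$.

**LEMMA 4.** *If $C_0$ is large, there are functions $E$ and $\varepsilon$ on $J$, with $E$ absolutely continuous and $\varepsilon$ constant on each level, such that*

$$|S-T|\le E\le C\varepsilon\langle F_1\rangle/w,\qquad|E'|\le C\varepsilon\gamma,\qquad\|\varepsilon\sqrt\gamma\|^2\le CB,\qquad\varepsilon^2\le CB/\langle F\rangle .$$

*The constants $C$ do not depend on $C_0$.*

PROOF. Let $\Omega_i$ be the supremum of $|F_1-F|+|F_2-F|$ on $\{\langle F\rangle\le\nu_i\}$. We claim that

$$\sum_{\nu_i\ge B}\Omega_i^2/\nu_i\le CB.\tag{5}$$

For $F_2-F$ this follows from Lemma 2(b) with $u_0=0$ and $u_0=1$.

For $F_1-F$, let $\eta_A^2$ denote the contribution of a set $A$ to $H^2(F,F_1)$. The total variation of $F_1-F$ on $A$ is at most $2\eta_A\sqrt{F(A)}+\eta_A^2$. Apply this to $A_0=\{\langle F\rangle\le\nu_0\}$ and $A_j=\{\nu_{j-1}<\langle F\rangle\le\nu_j\}$. On $\{\langle F\rangle\le\nu_i\}$ we get

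$$|F_1-F|\le C\sum_{j\le i}\eta_{A_j}\sqrt{\nu_j}+B.$$

Young's inequality now gives (5).

In particular $\Omega_i\le C\sqrt{B\nu_i}$ when $\nu_i\ge B$. For large $C_0$ it follows that $|F_1-F|+|F_2-F|\le\langle F\rangle/8$ on $J$.

Let $a$ interpolate linearly the values $a(\nu_i)=\Omega_{i+2}$. On a level where $\nu_i\le\langle F\rangle\le\nu_{i+1}$, put $\varepsilon=\Omega_{i+4}/\nu_i$. There $\nu_{i-1}\le\langle F_1\rangle\le\nu_{i+2}$, and so

$$|F_2-F_1|\le a(\langle F_1\rangle)\le C\varepsilon\langle F_1\rangle,\qquad a'(\langle F_1\rangle)\le C\varepsilon .$$

Take $E=Ca(\langle F_1\rangle)/\chi(F_1)$. Then (4) gives $|S-T|\le E$. Differentiation and (A1) give $|E'|\le C\varepsilon\gamma$. The last two assertions follow from (5). $\square$

Since $\varepsilon^2\le C/C_0$, we can now fix $C_0$ so large that $|E'|\le\gamma/2$ and, by (4),

$$|\log\{g(y)/w(x)\}|\le C\varepsilon(x)\le1,\qquad|G(y)-F(x)|\le\langle F(x)\rangle/4\tag{6}$$

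whenever $x\in J$ and $|y-T(x)|\le E(x)$. In particular $T+E$ is strictly increasing.

We first approximate $\gamma$ by a monotone function, without regard to its integral.

**LEMMA 5.** *There is a bounded nondecreasing $\gamma^*\ge0$ on $J$ with $\|\sqrt{\gamma^*}-\sqrt\gamma\|^2\le CB$.*

PROOF. The turning points divide $J$ into pieces $(z,z')$. On a piece where $\gamma$ is nonincreasing, put $\gamma^*=s$. On any other piece, let $\gamma^*$ be the median of $s(z+)$, $\gamma$ and $s(z'-)$. Then $\gamma^*$ is nondecreasing on $J$ and lies between $\gamma$ and $s$. Moreover the ratio $\rho=\gamma^*/\gamma$ is monotone on each piece.

Let $Z$ consist of 0, 1 and the values of $F$ at the turning points, and let $P=P(Z)$. Then $\#P\le Ck\log n$. For a cell $I=[u,u']$ put

$$J_I=[F^{-1}(u),F^{-1}(u')],\qquad d_I=\omega_{\Pi_S}(I)/\sqrt{|I|}+\eta_{J_I}.$$

We consider only the cells inside $[\mu,1-\mu]$. Their intervals $J_I$ cover $J$, and each lies in one level. Let $\varepsilon_I$ be the value of $\varepsilon$ there. We have

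$$\sum d_I^2\le CB,\qquad\sum|I|\varepsilon_I^2\le CB,\qquad\big|\sqrt{F_j(J_I)}-\sqrt{|I|}\big|\le d_I\quad(j=1,2).\tag{7}$$

Call $I$ *bad* if it is the first or last of these cells, if $J_I$ contains a turning point, or if $d_I>\sqrt{|I|}/4$. Since $P$ is balanced, the bad cells and their neighbors have total length at most $C(\mu+k\ell+\sum d_I^2)\le CB$. By (6) and (7), their contribution to $\|\sqrt{\gamma^*}-\sqrt\gamma\|^2$ is at most

$$\sum\int_{J_I}w(\gamma+s)\le C\sum(|I|+d_I^2)\le CB .$$

Let $I$ be any other cell, and let $x\in J_I$. Suppose $\rho(x)>1$. By monotonicity, one neighbor $I'$ has $\rho\ge\rho(x)$ throughout $J_{I'}$. As $\gamma^*$ lies between $\gamma$ and $s$, we have $s\ge\rho(x)\gamma$ there. Hence

$$\rho(x)\le\frac{\int_{J_{I'}}ws}{\int_{J_{I'}}w\gamma}\le(1+C\varepsilon_{I'})\frac{F_2(J_{I'})}{F_1(J_{I'})}\le1+C\Big(\varepsilon_{I'}+\frac{d_{I'}}{\sqrt{|I'|}}\Big).$$

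If $\rho(x)<1$, the same argument gives the corresponding lower bound. So $\int_{J_I}(\sqrt\rho-1)^2dF_1$ is at most $C\sum(|I'|\varepsilon_{I'}^2+d_{I'}^2)$, the sum running over the two neighbors. Summing over $I$ and using (7) finishes the proof. $\square$

The next lemma produces a distribution that precedes $G$.

**LEMMA 6.** *Let $U$ be absolutely continuous on $J$. Assume that*

(i) *$S\le U\le T+E$, and $U(x)>U(x_-)$ for $x>x_-$;*

(ii) *$|U'-\gamma|\le\delta\sqrt\gamma+\delta^2$ for a function $\delta\ge0$ with $\|\delta\|^2\le CB$.*

*Then there is $\bar S\in\mathcal S$ such that $G\circ\bar S$ is a distribution function,*

$$H^2(G\circ\bar S,F_1)\le CB,\qquad\text{and}\qquad S\le\bar S\le U\ \text{ on }J'.$$

PROOF. Let $\bar T$ be the greatest convex minorant of $U$ on $J$, and $\bar\gamma$ its derivative. Since $S$ is convex, $S\le\bar T\le U$. Hence $|\bar T-T|\le E$. By (i), $\bar\gamma>0$ in the interior of $J$. Put

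$$V=U-\bar T,\qquad\varphi=\frac{\gamma^*-\bar\gamma}{\gamma^*+\bar\gamma},\qquad R=\int_Jw(\gamma^*-\bar\gamma)\varphi=\int_Jw(\gamma^*+\bar\gamma)\varphi^2 .$$

On each component of $\{V>0\}$ the function $\bar\gamma$ is constant, so $\varphi$ is nondecreasing. Also $wV$ is nonnegative and vanishes at the ends of the component. Integration by parts gives $\int(wV)'\varphi\le0$ over each component. On $\{V=0\}$ we have $(wV)'=0$ almost everywhere. Therefore

$$\int_Jw(U'-\bar\gamma)\varphi\le\int_J|w'|V|\varphi|\le C\int_Jw\gamma\varepsilon|\varphi| .\tag{8}$$

The last step uses $|w'|\le Kw^2\gamma/\langle F_1\rangle$ and $V\le2E\le C\varepsilon\langle F_1\rangle/w$.

Let $\delta_1=\delta+|\sqrt{\gamma^*}-\sqrt\gamma|+\varepsilon\sqrt\gamma$. Then $\|\delta_1\|^2\le CB$ by Lemmas 4 and 5, and

$$|\gamma^*-U'|+\varepsilon\gamma\le C(\delta_1\sqrt{\gamma^*}+\delta_1^2).$$

Combining this with (8) and $|\varphi|\le1$ gives

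$$R\le C\int_Jw(\delta_1\sqrt{\gamma^*}+\delta_1^2)|\varphi|\le C(\sqrt{BR}+B).$$

Hence $R\le CB$. Since $\|\sqrt{\gamma^*}-\sqrt{\bar\gamma}\|^2\le R$, we obtain $\|\sqrt{\bar\gamma}-\sqrt\gamma\|^2\le CB$. By (6),

$$\int_J\big(\sqrt{g(\bar T)\bar\gamma}-\sqrt{w\gamma}\,\big)^2\le C\|\sqrt{\bar\gamma}-\sqrt\gamma\|^2+C\|\varepsilon\sqrt\gamma\|^2\le CB .$$

Let $\bar S=\bar T$ on $J'$, and continue it along tangents outside $J'$. These tangents have positive finite slopes, so $G\circ\bar S$ is a continuous distribution function. By (6), both it and $F_1$ give mass at most $5\mu\le CB$ to the complement of $J'$. $\square$

**THEOREM 2.** *Let $G$ satisfy (A1), and let $F$ be any continuous distribution function. There is $C=C(\alpha,K)$ such that the test rejects with probability at least $1-Cn^{-2}$ whenever*

$$\Delta^2(F,G)\ \ge\ C\inf_{k\ge1}\Big\{\inf_{F_1\in\mathcal A_k(G)}H^2(F,F_1)+\frac{k\log n}{n}\Big\}.\tag{9}$$

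*In particular, $\Delta^2(F,G)\ge Ck\log n/n$ suffices if $F\in\mathcal A_k(G)$.*

PROOF. Suppose the event of Lemma 3 occurs and $\mathcal S_n$ contains a function $S$. Take any $k$ and any $F_1\in\mathcal A_k(G)$. If $\mu>1/16$, then $\Delta^2\le2\le CB$. Otherwise Lemma 6 applies with $U=T+E$ and $\delta=C\varepsilon\sqrt\gamma$. It gives

$$\Delta(F,G)\le H(F,F_1)+H(F_1,G\circ\bar S)\le C\sqrt B .$$

Taking the infimum over $k$ and $F_1$ contradicts (9), if the constant there is large enough. $\square$

REMARKS. (1) For $F\in\mathcal A_k(G)$ and a prescribed power greater than $\alpha$, the test needs $O(k\Delta^{-2}\log(2k/\Delta))$ observations. By (1), every test needs at least a constant multiple of $\Delta^{-2}$.

(2) Smooth alternatives are also covered. Let $F$ and $G$ live on $[0,1]$, with $\log g$ Lipschitz and $\log\gamma$ in a Hölder ball of any order $\lambda>0$. Project $\gamma$ in $L^2$ onto the piecewise polynomials of degree $\lfloor\lambda\rfloor$ on $j$ equal intervals. For large $j$ this gives $F_1$ with $O(j)$ monotone pieces and $H(F,F_1)=O(j^{-\lambda})$. The same test therefore detects $\Delta$ of order $(\log n/n)^{\lambda/(2\lambda+1)}$, for every $\lambda$.

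## 4. Lower bounds.

We now show that neither the factor $k$ nor the logarithm can be removed. The proof matches moments of two priors, as do Lepski, Nemirovski and Spokoiny (1999) and, for shape hypotheses, Juditsky and Nemirovski (2002).

**THEOREM 3.** *Let $G$ be known and satisfy (A1). Let $0<\kappa<1$ and $\alpha<\beta<1$. There are $c>0$ and $n_0$, depending only on $K,\kappa,\alpha,\beta$, with the following property. If $n\ge n_0$ and $2\le k\le n^{1-\kappa}$, then every level $\alpha$ test of $F\le_cG$ has power at most $\beta$ against some $F\in\mathcal A_k(G)$ with*

$$\Delta^2(F,G)\ge c\,k\log n/n .$$

PROOF. Let $m$ be the largest integer with $(4e)^m\le n^{\kappa/2}$, and let $M=\lceil C_1n/\log n\rceil$. Take $M$ consecutive intervals, called blocks, of lengths $10^{-1},\dots,10^{-M}$. Give each block mass $1/(2M)$, with density proportional to $e^z$, where $z\in[0,1]$ is relative position in the block.

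For $\theta\in[-\frac12,\frac12]^M$, multiply the density on block $j$ by $1-\theta_j$ to the left of its median and by $1+\theta_j$ to the right. Put mass $\frac14$ on each side of the blocks, in such a way that $G^{-1}F$ is affine there. The two slopes do not depend on $\theta$. Choose the left one so small, and the right one so large, that $\gamma$ jumps upward at both junctions. Call the resulting distribution $F_\theta$ and its density $f_\theta$.

The block probabilities do not depend on $\theta$. For large $C_1$, a binomial tail bound shows that no block contains more than $m$ observations, except with probability $Mn^{-2}\to0$.

Within each half of a block, $d\log\gamma/dz\ge1-CK/M>0$. Between blocks the density jumps upward by a factor of at least $10/(3e)>1$. Thus $\gamma$ decreases only at the medians of blocks with $\theta_j<0$. If there are $N$ such blocks, then $F_\theta\in\mathcal A_{N+1}(G)$, and $F_\theta\le_cG$ when $N=0$. We claim that if $N$ coordinates equal $-\frac12$, then

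$$\Delta^2(F_\theta,G)\ge cN/M.\tag{10}$$

Let $\tilde F\le_cG$. We may assume $H(\tilde F,F_\theta)\le\frac18$, so that $\frac18\le\tilde F\le\frac78$ on the blocks. There $\tilde F$ has a density $\tilde f$, and $\log\tilde f+8K\tilde F$ is nondecreasing by (A1).

Consider a block with $\theta_j=-\frac12$. If its $\tilde F$-mass is at least $1/M$, it contributes at least $c/M$ to $H^2$. Otherwise $\tilde f(x')\ge e^{-8K/M}\tilde f(x)$ for all $x<x'$ in the block. Take the two intervals of relative length $0.1$ adjoining the median. Every value of $f_\theta$ on the left one is at least $3e^{-0.2}>2.4$ times every value on the right one. So for large $n$, either $\tilde f\le0.8f_\theta$ throughout the left interval, or $\tilde f\ge1.5f_\theta$ throughout the right. Again the contribution is at least $c/M$. This proves (10).

*Large $k$.* Let $t_i=i/(2m)$ for $0\le i\le m$. Lagrange's formula gives numbers $b_i$ such that $p(-\frac12)=\sum b_ip(t_i)$ for all polynomials $p$ of degree at most $m$. They satisfy

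$$\sum b_i=1,\qquad\sum|b_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le(4e)^m\le n^{\kappa/2}.$$

Put $\pi=k/(2M)$. For large $n$ we have $\pi_0=1-\pi\sum b_i^+\ge0$. With $\delta_t$ denoting a point mass, the probability measures

$$Q_0=\pi\sum b_i^+\delta_{t_i}+\pi_0\delta_0,\qquad Q_1=\pi\delta_{-1/2}+\pi\sum b_i^-\delta_{t_i}+\pi_0\delta_0$$

have the same moments up to order $m$.

Draw the $\theta_j$ independently from $Q_0$, or independently from $Q_1$. The likelihood is a product of polynomials in the separate $\theta_j$, whose degrees are the block counts. The two mixture densities therefore coincide wherever all counts are at most $m$. The first mixture involves only null distributions. So the average power under the second is at most $\alpha+o(1)$.

Under the second mixture $N$ is binomial with mean $k/2$, and $k/4\le N\le k-1$ with probability at least $1-C/k$. Together with (10), this proves the theorem for $k\ge k_0(\alpha,\beta)$.

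*The case $2\le k<k_0$.* Compare $\theta=0$ with the mixture in which one coordinate, chosen uniformly, equals $-\frac12$ and the others vanish. Condition on block counts that are all at most $m$. Under $\theta=0$, the likelihood ratio is then an average of $M$ independent nonnegative variables of mean one, each at most $(3/2)^m\le\sqrt n$. Its variance is at most $\sqrt n/M\to0$. So the average power is at most $\alpha+o(1)$, and (10) with $N=1$ completes the proof. $\square$

Theorems 2 and 3 show that, in this range of $k$, not knowing $G$ changes the minimax separation by at most a constant factor. The next result shows that (A1) cannot be replaced by upper and lower bounds on $g$.

**THEOREM 4.** *Fix $n$, $\beta>\alpha$, and any level $\alpha$ test of $F\le_cG$ based on the two samples alone. There are $F$ and $G$ on $[0,1]$, with $\frac12\le g\le\frac32$, $\gamma$ decreasing and $\Delta(F,G)\ge\frac1{10}$, against which the power is at most $\beta$.*

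PROOF. Let $T(x)=x+\tau x(1-x)$ with $0<\tau\le0.1$. For integers $M$, let $g_M(y)=1+\frac12\sin2\pi My$ and $F_M=G_M\circ T$. The density $f_M$ of $F_M$ lies in $[0.45,1.65]$.

Average the joint density of the samples over $M_0<M\le2M_0$, and let $M_0\to\infty$. For almost every sample point, no nonempty signed sum of the numbers $T(x_i)$ and $y_j$ is an integer. Expanding the product, we see that the average converges boundedly to $\prod T'(x_i)$. For small $\tau$ this limit is close in $L^1$ to the density of two uniform samples, which satisfy the null hypothesis. Fix such a $\tau$. Then the power against $(F_M,G_M)$ is at most $\beta$ for arbitrarily large $M$.

It remains to bound $\Delta$. Let $\tilde F=G_M\circ S\le_cG_M$ have density $\tilde f$. Let $A\subset[0,1]$ be the interval on which $0<S<1$ and $0.1\le S'\le10$. On the rest of $[0,1]$ we have $|f_M-\tilde f|\ge0.3$. Also

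$$\int_Af_M\sin2\pi MT=\tfrac14|T(A)|+O(1/M)\ge0.225|A|-O(1/M).$$

The integral $\int_A\tilde f\sin2\pi MT$ is a sum of three oscillatory integrals with bounded monotone amplitude $S'$. Their phases are $2\pi M$ times $T$, $S+T$ and $S-T$. The derivatives of the first two functions are at least $0.9$ and have bounded variation, so integration by parts gives $O(1/M)$. The derivative of the third increases at rate at least $2\tau$. Remove the interval where its modulus is below $(\tau/M)^{1/2}$, and integrate by parts on the rest. This gives $O((M\tau)^{-1/2})$.

These bounds are uniform in $S$. For large $M$ we conclude that $\int|f_M-\tilde f|\ge0.2$, and hence $H(F_M,\tilde F)\ge0.1$. $\square$

## 5. A confidence band for the GFRF.

Now suppose $F\le_cG$. Write $\partial S(x)$ for the interval between the one-sided derivatives of $S$, and define

$$\mathcal B_n(x)=\{(S(x),t):S\in\mathcal S_n,\ t\in\partial S(x)\}.$$

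By Theorem 1, with probability at least $1-\alpha$ these sets cover the value and slope of the true transformation, simultaneously for all $x$ with $F(x)<1$. This requires only that $F$ and $G$ be continuous.

We compare the band with the two-point benchmark of Donoho and Liu (1991), in the local form used for shape-restricted regression by Cai, Low and Xia (2013). See Dümbgen (2003) for multiscale bands in that setting. Put

$$\mathcal O(x,r)=\{(S(x),t):S\in\mathcal S,\ G\circ S\text{ is a distribution function},\ H^2(G\circ S,F)\le r,\ t\in\partial S(x)\}.$$

Consider any confidence set, possibly using $G$, that covers each pair $(S(x),t)$ with probability at least $1-\alpha$ when the data come from $G\circ S$. As in (1), under $F$ it contains each point of $\mathcal O(x,r)$ with probability at least $1-\alpha-\sqrt{nr}$. So for small $c$, no procedure can reliably exclude a point of $\mathcal O(x,c/n)$.

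**THEOREM 5.** *Let $G$ satisfy (A1), and let $F\le_cG$. With probability at least $1-Cn^{-2}$,*

$$\mathcal B_n(x)\subset\mathcal O(x,\,C\log n/n)\qquad\text{for all }x\text{ with }\langle F(x)\rangle\ge C\log n/n .$$

PROOF. Work on the event of Lemma 3, and let $S\in\mathcal S_n$. Since $F\in\mathcal A_1(G)$, we may use Section 3 with $F_1=F$, $k=1$ and $B=\ell$. We may assume $\mu\le1/16$, since otherwise the assertion is vacuous for large $C$.

Take $x_0$ such that $u_0=F(x_0)$ satisfies $\langle u_0\rangle\ge4\mu$. Put

$$A=\{x:|F(x)-u_0|\le\langle u_0\rangle/2\}\subset J',\qquad h=F_2-F,\qquad\varepsilon_0=(\ell/\langle u_0\rangle)^{1/2},\qquad w_0=w(x_0).$$

On $A$, Lemmas 2(a) and 4 give

$$w\asymp w_0,\qquad|h|\le C\varepsilon_0\langle u_0\rangle,\qquad E\le C\varepsilon_0\langle u_0\rangle/w_0 .$$

Also $|h|\le\frac38\langle u_0\rangle$ by (6).

Now $S-T=G^{-1}(F+h)-G^{-1}(F)$. On the range just described, (A1) bounds the partial derivatives of $G^{-1}(u+h)-G^{-1}(u)$ in $h$ and $u$ by $C/w_0$ and $C\varepsilon_0/w_0$ respectively. Hence for $x\in A$,

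$$|(S-T)(x)-(S-T)(x_0)|\le\frac C{w_0}\big\{|h(x)-h(x_0)|+\varepsilon_0|F(x)-u_0|\big\}.\tag{11}$$

Let $a_0$ interpolate linearly the values $a_0(0)=0$ and $a_0(\nu_i)=\omega_{\Pi_S}([u_0-\nu_{i+1},u_0+\nu_{i+1}])$. By Lemma 2(b), $\int(a_0')^2\le C\ell$. Define on $A$

$$U_0=T+(S-T)(x_0)+\frac{C_2}{w_0}\big\{a_0(|F-u_0|)+\varepsilon_0|F-u_0|\big\}.$$

For large $C_2$, (11) shows that $U_0\ge S$ wherever $|F-u_0|\ge\ell$. The bound on $E$ shows that $U_0\ge T+E$ at the ends of $A$. Put

$$U=\min\{T+E,\max(S,U_0)\}\ \text{ on }A,\qquad U=T+E\ \text{ on }J\setminus A .$$

Then $U$ is absolutely continuous, $S\le U\le T+E$, and $U(x_0)=S(x_0)$. On $A$, (6) gives $G(U)\ge\frac32\mu>G(U(x_-))$. Since $T+E$ is strictly increasing, condition (i) of Lemma 6 holds.

For condition (ii), at almost every point one of three cases occurs.

- $U'=(T+E)'$. Take $\delta=C\varepsilon\sqrt\gamma$.
- $U'=U_0'$, at a point of $A$. Take $\delta=C\{a_0'(|F-u_0|)+\varepsilon_0\}\sqrt\gamma$.
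- $U'=s$ and $|F-u_0|<\ell$. Take $\delta^2=s+\gamma$.

Each case contributes at most $C\ell$ to $\|\delta\|^2$. For the third this follows from (6) and Lemma 2(a).

Lemma 6 now gives $\bar S$ with $H^2(G\circ\bar S,F)\le C\ell$ and $S\le\bar S\le U$ near $x_0$. Therefore $\bar S(x_0)=S(x_0)$ and $\partial S(x_0)\subset\partial\bar S(x_0)$. $\square$

The proof also gives explicit bounds on the slopes in the band.

**COROLLARY 1.** *Assume the conditions of Theorem 5. With probability at least $1-Cn^{-2}$, the following holds for all $x$ such that $u=F(x)$ has $\langle u\rangle\ge C\ell$, all $(y,t)\in\mathcal B_n(x)$, and all $v\in[\ell,\langle u\rangle/2]$:*

$$\big(1-C\sqrt{\ell/v}\big)\,\gamma(F^{-1}(u-v))\ \le\ t\ \le\ \big(1+C\sqrt{\ell/v}\big)\,\gamma(F^{-1}(u+v)).$$

PROOF. Let $t\in\partial S(x)$ with $S\in\mathcal S_n$, and let $x'=F^{-1}(u\pm v)$. Then $|T(x')-T(x)|\asymp v/w(x)$. By (11) and Lemma 2(a),

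$$S(x')-S(x)=\{T(x')-T(x)\}\{1+O(\sqrt{\ell/v})\}.$$

Divide by $x'-x$ and use the convexity of $S$ and $T$. $\square$

REMARK. If $\gamma$ is also locally Lipschitz, the choice $v=\ell^{1/3}$ shows that the band for $\gamma$ has width $O((\log n/n)^{1/3})$ with probability one, uniformly on compact subsets of $\{0<F<1\}$. Cheng (1979), who takes $G$ known but does not assume $\gamma$ monotone, obtained the uniform rate $o(n^{-1/3}\beta_n\log n)$, with $\beta_n\to\infty$, for kernel estimators on sets where $gG^{-1}F$ is bounded below. Corollary 1 requires no bandwidth, and it applies up to tails containing $O(\log n)$ observations.
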